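# 1-Bit Compressed Sensing of L1-TV Signals: The Optimal Error for Every Link Function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper studies the recovery of an approximately $s_1$-sparse and $s_2$-gradient-sparse signal in $\mathbb R^n$ from $m$ Gaussian measurements, each reduced to one bit by an unknown link function. Hou and Liu proved the error bound $\mathcal O(((s_1+s_2)\log n/m)^{1/4})$. We determine the optimal error $\varepsilon^*$ for each individual link, with no smoothness or monotonicity assumption. In the high-dimensional regime it satisfies
$$\int_0^{\varepsilon^*}\sqrt{\Gamma(r)}\,dr\asymp\sqrt{\frac{\sqrt{s_1s_2}\,\log n}{m}},$$
where $\Gamma(r)/r^2$ is the Fisher information of the link smoothed at scale $r$. One estimator attains this error for all links without knowing the link, and its guarantee extends to arbitrary signal sets. The lower bound holds even when the link is known. The estimator uses an exhaustive search, but for smooth links a retuned closed-form L1-TV estimator is already optimal.

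**INDEX TERMS** 1-bit compressed sensing, total variation, unknown link, Fisher information, minimax error.

## I. INTRODUCTION

1-bit compressed sensing (1-bit CS) [1] asks how well a structured signal can be reconstructed when each linear measurement is stored as a single bit. The bit comes from a noisy or imperfect quantizer, whose response is seldom known exactly.

The standard model is due to Plan and Vershynin [2]. The signal $\mathbf x\in\mathbb R^n$ is a fixed unit vector, and the rows $\mathbf a_i$ of $\mathbf A\in\mathbb R^{m\times n}$ are standard Gaussian. One observes independent pairs $(\mathbf a_i,y_i)$ with $y_i\in\{-1,1\}$ and
$$\mathbb E(y_i\mid\mathbf a_i)=\theta(\langle\mathbf a_i,\mathbf x\rangle),\qquad \gamma:=\mathbb E_{g\sim N(0,1)}[g\,\theta(g)]>0.\tag{1}$$
We call any measurable $\theta:\mathbb R\to[-1,1]$ with $\gamma>0$ a *link*. For approximately sparse signals, the error rate $m^{-1/4}$ was obtained in [2] by convex programming, and by Zhang et al. [3] in closed form.

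Hou and Liu [4] added a total variation (TV) prior. With $(\mathbf{Du})_i=u_{i+1}-u_i$, they considered the set
$$\mathbb K_{s_1,s_2}:=\{\mathbf u\in\mathbb R^n:\|\mathbf u\|_1\le\sqrt{s_1},\ \|\mathbf{Du}\|_1\le2\sqrt{s_2}\}\tag{2}$$
and the following program, which they solved in closed form:
$$\min_{\|\mathbf u\|_2\le1}-\tfrac1m\langle\mathbf A^T\mathbf y,\mathbf u\rangle+\lambda_1\|\mathbf u\|_1+\lambda_2\|\mathbf{Du}\|_1.\tag{3}$$
Their main result [4, Theorem 4] states that for a unit vector $\mathbf x\in\mathbb K_{s_1,s_2}$, with failure probability $\mathcal O(e^{-t})$,
$$\|\hat{\mathbf x}-\mathbf x\|_2\le C\Big(\frac{(s_1+s_2)(\log n+t)}{\gamma^2m}\Big)^{1/4}.\tag{4}$$
This bound shows no gain from the TV prior, and it depends on the link only through $\gamma$.

The general theory in [5] also describes the link by a few moments. The recent work [10] makes rates of that type uniform in the signal for discontinuous links. Faster rates are known for special links. For $\theta=\operatorname{sign}$ and signals in an L1-ball, AdaBoost [6] and projected gradient descent [7] attain $m^{-1/3}$ up to logarithms. Chen, Mazumdar and Yuan [8] proved that this is optimal for uniform recovery, again up to logarithms. Matsumoto and Mazumdar [9] treat exactly sparse signals and a class of increasing links, with near-optimal rates for the logistic link. Barbier et al. [11] find asymptotic errors for known links when the signal has i.i.d. entries and $m$ is proportional to $n$.

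We know of no result that gives the optimal error for a general link on the set (2), or even on an L1-ball. This paper contributes the following.

- We construct an estimator that does not know $\theta$ and satisfies $\Psi(\text{error})\le C(w+\sqrt{\log m})/\sqrt m$ on any signal set of Gaussian width $w$. Here $\Psi(\varepsilon)=\int_0^\varepsilon\sqrt{\Gamma(r)}\,dr$ is an explicit function of the link, and it is at least $\gamma\varepsilon^2/2$ for $\varepsilon\le1$.
- We prove a matching lower bound on $\mathbb K_{s_1,s_2}$ for every link. In the range of Corollary 11, the two bounds agree up to constants, logarithm included.
- We show that the answer is not determined by the information at any single scale. The optimal error can also fall from order $m^{-1/4}$ to order $m^{-1/2}$ when $m$ grows by a constant factor.

Section II introduces $\Psi$ and collects preliminary lemmas. Section III states the upper and lower bounds. Section IV evaluates them for several links, and Section V lists open problems. The proofs are in the Appendix.

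## II. NOTATIONS AND PRELIMINARY

### A. NOTATIONS

We write $\mathbb S^{n-1}$ and $\mathbb B^n$ for the Euclidean unit sphere and ball. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We assume $n\ge2$, $m\ge3$, $t\ge1$ and $1\le s_2\le s_1\le n$. The last two inequalities lose no generality, since $\|\mathbf{Du}\|_1\le2\|\mathbf u\|_1\le2\sqrt n$ on $\mathbb B^n$. Set
$$\ell:=\log m,\qquad N:=n\sqrt{s_2/s_1},\qquad\operatorname{dist}(\mathbf u,\mathbf v):=\min_\pm\|\mathbf u\pm\mathbf v\|_2 .$$
The $N(0,r^2)$ density is $\varphi_r$. We put $p^\pm:=(1\pm\theta)/2$, $\theta_r:=\theta*\varphi_r$, $p_r^\pm:=p^\pm*\varphi_r$ and $p_0^\pm:=p^\pm$.

The Gaussian width of $\mathbb T\subset\mathbb B^n$ is $w(\mathbb T):=\mathbb E\sup_{\mathbf v\in\mathbb T}|\langle\mathbf g,\mathbf v\rangle|$, where $\mathbf g$ is standard Gaussian.

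### B. PRELIMINARIES

Let $\mathbf Q$ be a fixed orthogonal projection. By Jensen's inequality and Gaussian concentration, each of the bounds
$$\sup_{\mathbf v\in\mathbb T}|\langle\mathbf{Qg},\mathbf v\rangle|\le w(\mathbb T)+\sqrt{2t},\qquad\|\mathbf{Qg}\|_2\le\sqrt{\operatorname{rank}\mathbf Q}+\sqrt{2t}\tag{5}$$
holds with probability at least $1-e^{-t}$.

We generate $y_i$ from $\langle\mathbf a_i,\mathbf x\rangle$ and an independent uniform variable. Hence, among jointly Gaussian variables, one that is uncorrelated with $\langle\mathbf a_i,\mathbf x\rangle$ and with $z$ is independent of $(z,y_i)$.

For $0<r\le1$, let $Z\sim N(0,1-r^2)$ and $h\sim N(0,1)$ be independent. Let $y\in\{-1,1\}$ have conditional mean $\theta(Z+rh)$. Define
$$\Gamma(r):=\mathbb E\big[\mathbb E(h\mid Z,y)^2\big]=r^2\sum_\pm\mathbb E\frac{(p_r^\pm)'(Z)^2}{p_r^\pm(Z)}=r^2\,\mathbb E\frac{\theta_r'(Z)^2}{1-\theta_r(Z)^2}.\tag{6}$$
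The equalities follow from Bayes' rule, and the denominators are positive because $\gamma>0$. Put $\Gamma(r):=\Gamma(1)$ for $r>1$, and
$$\Psi(\varepsilon):=\int_0^\varepsilon\sqrt{\Gamma(r)}\,dr.\tag{7}$$
Smoothed Fisher information was used for location estimation in [12], and Gaussian smoothing of monotone links was used in [13], [14]. Here the relevant quantity is the integral (7) over all finer scales.

*Lemma 1:* We have $\Gamma\le1$, and $\Gamma(r)/r^2$ is nonincreasing. For $r\le1$, $\Gamma(r)\ge\gamma^2r^2$ and $\gamma r^2/2\le\Psi(r)\le r$. For $\lambda\ge1$ and $\varepsilon>0$, $\Psi(\lambda\varepsilon)\le\lambda^2\Psi(\varepsilon)$.

The TV prior enters through the next bound. Its proof is a standard multiscale argument, in the spirit of [15].

*Lemma 2:* $w(\mathbb K_{s_1,s_2}\cap\mathbb B^n)\le W_0:=C\big(\sqrt{s_1s_2}\,\log(en/s_1)\big)^{1/2}$, where $C\ge1$.

We also need Talagrand's majorizing measure theorem and a concentration bound of the type used in [2], [5].

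*Lemma 3 (See [16, Theorem 2.4.1]):* Every nonempty $\mathbb T\subset\mathbb B^n$ has subsets $\mathbb T_j$, $j\ge0$, with $|\mathbb T_j|\le2^{2^j}$ and
$$\sup_{\mathbf x\in\mathbb T}\sum_{j\ge0}2^{j/2}\min_{\mathbf u\in\mathbb T_j}\|\mathbf x-\mathbf u\|_2\le Cw(\mathbb T).$$

*Lemma 4:* Let $\mathbb T\subset\mathbb B^n$ and $W\ge w(\mathbb T)$. For an absolute constant $C_0$, with probability at least $1-e^{-t}$,
$$\sup_{\mathbf v\in\mathbb T}\big|\langle\tfrac1m\mathbf A^T\mathbf y-\gamma\mathbf x,\mathbf v\rangle\big|\le\Delta:=\frac{W+C_0\sqrt t}{\sqrt m}.\tag{8}$$

Lemmas 1, 2 and 4 are proved in Appendix A.

## III. MAIN RESULTS

We first give an estimator for an arbitrary signal set. We then show that it cannot be improved on $\mathbb K_{s_1,s_2}$, whatever the link.

### A. DIRECTION RECOVERY

The decoder draws $\boldsymbol\xi\sim N(\mathbf 0,\mathbf I_m)$ independently of the data. For a trial direction $\mathbf u\in\mathbb S^{n-1}$ and a scale $r\le1/2$, it forms
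$$\mathbf z=\sqrt{1-r^2/4}\,\mathbf{Au}+\tfrac r2\boldsymbol\xi,\qquad\boldsymbol\zeta=\tfrac r2\mathbf{Au}-\sqrt{1-r^2/4}\,\boldsymbol\xi.\tag{9}$$
Put $B:=4\sqrt\ell$. Let $\mathcal F_r$ be the space of functions $F(z,y)$ that, for each $y=\pm1$, are real trigonometric polynomials in $z$ of period $2B$ and degree at most $\lceil8\ell/r\rceil$. Let $\boldsymbol\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\{(F(z_i,y_i))_{i\le m}:F\in\mathcal F_r\}$. Its rank is at most $35\ell/r$.

For a candidate $\mathbf v\in\mathbb S^{n-1}$, define
$$\mathbf v^\perp=\mathbf v-\langle\mathbf u,\mathbf v\rangle\mathbf u,\qquad\sigma_{\mathbf v}=\|\mathbf v^\perp\|_2,\qquad\mathbf e(\mathbf v)=\sigma_{\mathbf v}^2\boldsymbol\zeta-\tfrac r2\langle\mathbf u,\mathbf v\rangle\mathbf A\mathbf v^\perp.\tag{10}$$
The residual $\mathbf e(\mathbf v)$ is uncorrelated with $\mathbf z$ and with $\mathbf{Av}$. Thus $\mathbf e(\mathbf x)$ is independent of $\boldsymbol\Pi$ for every link. We therefore reject a candidate whose residual has a large projection. This is a test of Anderson–Rubin type [17].

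**Algorithm 1** Recovery by Residual Tests

**Input:** $\mathbf A$, $\mathbf y$, $t$, a compact set $\mathbb T\subset\mathbb S^{n-1}$, and $W\ge\max\{1,w(\mathbb T)\}$.

1. Fix sets $\mathbb T_j$ as in Lemma 3, and draw $\boldsymbol\xi$.
2. List all triples $(j,\mathbf u,r)$ with $2^j\le m$, $\mathbf u\in\mathbb T_j$, $r\in\{\frac12,\frac14,\dots\}$ and $r\ge1/m$. Put $\Lambda_{j,r}:=2^j+(t+1/r)\ell$.
3. Return as $\hat{\mathbf x}$ any $\mathbf v\in\mathbb T$ such that
$$\langle\mathbf A^T\mathbf y,\mathbf v\rangle\ge\max_{\mathbf v'\in\mathbb T}\langle\mathbf A^T\mathbf y,\mathbf v'\rangle-2m\Delta\tag{11}$$
and, for every listed triple,
$$\|\boldsymbol\Pi\,\mathbf e(\mathbf v)\|_2\le9\sigma_{\mathbf v}(\sigma_{\mathbf v}+r)\sqrt{\Lambda_{j,r}}.\tag{12}$$
If there is no such $\mathbf v$, return a fixed point of $\mathbb T$.

The power of these tests comes from the next lemma, proved in Appendix A. Learning a score function by regressing on injected noise is the idea behind denoising score matching [18].

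*Lemma 5:* There is an absolute constant $C_1\ge1$ with the following property. If $r\le1/2$, $\|\mathbf u-\mathbf x\|_2\le r/2$ and $m\Gamma(r)\ge C_1(t+1/r)\ell$, then with probability at least $1-2e^{-t}$,
$$\|\boldsymbol\Pi\boldsymbol\zeta\|_2\ge\sqrt{m\Gamma(r)}/16 .$$

*Theorem 6:* For every link and every $\mathbf x\in\mathbb T$, with probability at least $1-6e^{-t}$, the output of Algorithm 1 satisfies
$$\Psi\big(\operatorname{dist}(\hat{\mathbf x},\mathbf x)\big)\le C\,\frac{W+\sqrt{t\log m}}{\sqrt m}\qquad\text{and}\qquad\gamma\|\hat{\mathbf x}-\mathbf x\|_2^2\le8\Delta.\tag{13}$$
For $\mathbb T=\mathbb K_{s_1,s_2}\cap\mathbb S^{n-1}$ one may take $W=W_0$.

Appendix B contains the proof.

*Remark 7:* With $W=W_0$, the second inequality in (13) already implies (4). It also fixes the sign: if $4\Delta<\gamma$, then $\operatorname{dist}(\hat{\mathbf x},\mathbf x)=\|\hat{\mathbf x}-\mathbf x\|_2$. The first inequality replaces the function $\gamma\varepsilon^2$ of [2]–[4] by $\Psi(\varepsilon)$, which can be much larger.

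The second inequality needs no search. It is enough to retune (3).

*Proposition 8:* Let $\mathbf x\in\mathbb K_{s_1,s_2}\cap\mathbb S^{n-1}$, and define $\Delta$ with $W=W_0$. Take $\lambda_1=\Delta/\sqrt{s_1}$ and $\lambda_2=\Delta/(2\sqrt{s_2})$. With probability at least $1-e^{-t}$, every solution of (3) satisfies
$$\|\hat{\mathbf x}-\mathbf x\|_2\le C\Big(\frac{\sqrt{s_1s_2}\,\log(en/s_1)+t}{\gamma^2m}\Big)^{1/4}.$$

### B. OPTIMALITY FOR EVERY LINK

For a rough link, even very close signals can have well-separated measurement distributions. A packing at one scale then gives a weak lower bound. We use instead a random signal with a component at every scale, so that the small components hide the fine structure of the link.

Fix $r$ and positive functions $q^\pm$ with $q^++q^-=1$. Take $Z$ and $h$ as in (6). For $0\le\rho\le r$ let $U=Z+\sqrt{r^2-\rho^2}\,h$, and define
$$\chi(\rho):=\sum_\pm\mathbb E\frac{p_\rho^\pm(U)^2}{q^\pm(Z)}-1=\sum_\pm\mathbb E\frac{\big(p_\rho^\pm(U)-q^\pm(Z)\big)^2}{q^\pm(Z)}.\tag{14}$$
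By Jensen's inequality, $\chi$ is nonincreasing. At one scale it can be far larger than $\Gamma$. The next lemma, proved in Appendix A, shows that this discrepancy disappears after summing over scales.

*Lemma 9:* There is an absolute constant $R\ge4$ with the following property. For every link and every $0<r\le(8\log(e/\gamma))^{-1/2}$, one can choose $q^\pm$ so that, with $r_j:=rR^{-j}$,
$$\chi(0)\le C\qquad\text{and}\qquad\sum_{j\ge0}r_j\sqrt{\chi(r_j)}\le C\Psi(r).$$

*Theorem 10:* There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\theta$ be any link, let $s_1\ge4$ and $m\le c_0N$, and suppose that
$$0<\varepsilon\le\frac{c_0}{\sqrt{\log(e/\gamma)}},\qquad\Psi(\varepsilon)\le c_0\sqrt{\frac{\sqrt{s_1s_2}\,\log(N/m)}{m}}.\tag{15}$$
Then for every estimator, possibly randomized and depending on $\theta$, there is an $\mathbf x\in\mathbb K_{s_1,s_2}\cap\mathbb S^{n-1}$ such that $\operatorname{dist}(\hat{\mathbf x},\mathbf x)>\varepsilon$ with probability at least $2/3$.

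Appendix B contains the proof. To combine the two theorems, let $\varepsilon^*(\theta)$ be the minimax error when $\theta$ is known. That is, $\varepsilon^*(\theta)$ is the infimum of all $\varepsilon$ for which some estimator has $\mathbb P(\|\hat{\mathbf x}-\mathbf x\|_2>\varepsilon)\le1/3$ for each $\mathbf x\in\mathbb K_{s_1,s_2}\cap\mathbb S^{n-1}$.

*Corollary 11:* Let $\theta$ be any link, $s_1\ge4$ and $0<\eta<1$. Suppose that, for a sufficiently large absolute constant $C_2$,
$$C_2\gamma^{-2}\log^2(e/\gamma)\sqrt{s_1s_2}\,\log n\le m\le c_0N^{1-\eta}.$$
Then
$$c\sqrt\eta\,\tau\le\Psi\big(\varepsilon^*(\theta)\big)\le C\tau,\qquad\tau:=\sqrt{\frac{\sqrt{s_1s_2}\,\log n}{m}}.\tag{16}$$
Algorithm 1 attains the upper bound without knowing $\theta$.

*Remark 12:* The constants in (16) do not depend on the link. For fixed $\gamma$ and $\eta$, the range of $m$ is nonempty when $s_1\le n^{1-2\eta}$ and $n$ is large. If $s_1=s_2$, the TV constraint is inactive and $N=n$, so (16) also gives the optimal error on the L1-ball.

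## IV. EXAMPLES

We now evaluate (16) under the assumptions of Corollary 11, with $\eta$ fixed. In this section constants may depend on $\eta$, and $r,\varepsilon\le1/2$.

### A. SMOOTH LINKS AND THE SIGN LINK

Let $\theta$ be a smooth link with $I:=\mathbb E[\theta'(g)^2/(1-\theta(g)^2)]\le C\gamma^2$, such as $\tanh$. The Cauchy–Schwarz inequality in (6) gives $\Gamma(r)\le Ir^2$. Hence $\Psi(\varepsilon)\asymp\gamma\varepsilon^2$ and $\varepsilon^*\asymp\sqrt{\tau/\gamma}$. The closed-form estimator of Proposition 8 is then optimal.

Next let $\theta=\beta\operatorname{sign}$ with $0<\beta\le1$, so that each sign is flipped with probability $(1-\beta)/2$. Here $r\theta_r'(z)=2\beta\varphi_1(z/r)$. With $\Phi$ the normal distribution function,
$$4\Phi(z/r)\Phi(-z/r)\le1-\theta_r(z)^2\le1 .$$
Since $\varphi_1(z)^2/(\Phi(z)\Phi(-z))$ is integrable, $\Gamma(r)\asymp\beta^2r$. Therefore
$$\varepsilon^*\asymp\Big(\frac{\sqrt{s_1s_2}\,\log n}{\beta^2m}\Big)^{1/3}.$$

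### B. OSCILLATING LINKS

Periodic quantizers were proposed by Boufounos [19]. Consider $\theta(z)=\sum_j\alpha_j\sin(\omega_jz)$ with $\alpha_j,\omega_j>0$ and $\sum_j\alpha_j\le1/2$. Put $b_j(r)=\alpha_j\omega_jre^{-\omega_j^2r^2/2}$. Then $r\theta_r'(Z)=\sum_jb_j(r)\cos(\omega_jZ)$. Since $\mathbb E\cos(\omega Z)\cos(\omega'Z)\ge0$ and $\mathbb E\cos^2(\omega Z)\ge1/2$,
$$\tfrac12\max_jb_j(r)^2\le\Gamma(r)\le\tfrac43\Big(\sum_jb_j(r)\Big)^2.\tag{17}$$

For $\theta(z)=\frac14(\sin z+\sin\omega z)$ with $\omega\ge1$, this gives $\Psi(\varepsilon)\asymp\varepsilon^2+\min\{\omega\varepsilon^2,1/\omega\}$. Consequently
$$\varepsilon^*\asymp\sqrt\tau\quad\text{if }\omega\tau\ge C,\qquad\quad\varepsilon^*\asymp\sqrt{\tau/\omega}\quad\text{if }\omega\tau\le c .$$
In the first regime the oscillation does not improve the rate, although it has constant amplitude and is known. Near $\omega\tau\asymp1$, a constant factor in $m$ lowers the error from order $\sqrt\tau$ to order $\tau$. No link does better than order $\tau$, because $\Psi(\varepsilon)\le\varepsilon$.

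Finally, let $J\ge1$, $\varepsilon=2^{-J}$ and
$$\theta(z)=\tfrac14\sin z+\tfrac18\,4^{-J}\sum_{j=J}^{2J}2^j\sin(2^jz).$$
By (17), $r\sqrt{\Gamma(r)}\le C\varepsilon^2$ for all $r\le\varepsilon$, and $r\sqrt{\Gamma(r)}\ge c\varepsilon^2$ on $[\varepsilon^2,\varepsilon]$. Thus
$$\Psi(\varepsilon)\ge cJ\sup_{r\le\varepsilon}r\sqrt{\Gamma(r)} .$$
The integral in (7) therefore cannot be replaced by the contribution of its best scale.

## V. CONCLUSION AND FUTURE WORK

We have replaced (4) by a bound that is optimal for each individual link in the range of Corollary 11. The signal class enters through $\sqrt{s_1s_2}\log n$, and the link enters through $\Psi$. Not knowing the link changes (16) only by a constant.

Three questions remain. First, Algorithm 1 does not run in polynomial time. Periodic links are computationally hard in related models [20], so an efficient version may not exist for all links, but we prove no such statement. Second, our two bounds may differ by a logarithmic factor when $m$ is close to $N$, and we give no lower bound for $m>c_0N$. Third, like (4), our guarantees concern a fixed signal, and we do not address uniform recovery.

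## APPENDIX

### A. PROOFS OF THE LEMMAS

*Proof of Lemma 1:* Jensen's inequality gives $\Gamma\le1$, and Cauchy–Schwarz gives $\Gamma(1)\ge(\mathbb E\,hy)^2=\gamma^2$.

Let $\mathsf B$ be a Brownian motion and generate $y$ from $\mathsf B_1$. Put $Z_r=\mathsf B_{1-r^2}$ and $h_r=(\mathsf B_1-Z_r)/r$. For $\rho<r\le1$, the variable $h_\rho-(\rho/r)h_r$ is uncorrelated with $Z_r$ and $\mathsf B_1$. Together with the Markov property, this gives
$$\frac\rho r\,\mathbb E(h_r\mid Z_r,y)=\mathbb E(h_\rho\mid Z_r,y)=\mathbb E\big[\mathbb E(h_\rho\mid Z_\rho,y)\mid Z_r,y\big].$$
Jensen's inequality yields $(\rho/r)^2\Gamma(r)\le\Gamma(\rho)$. So $\Gamma(r)/r^2$ is nonincreasing, and it is at least $\gamma^2$ on $(0,1]$. The claims about $\Psi$ follow by integration, the last one from $\Gamma(\lambda r)\le\lambda^2\Gamma(r)$. $\square$

*Proof of Lemma 2:* Let $\mathbf v\in\mathbb R^M$ satisfy $\|\mathbf v\|_1\le b$ and $\|\mathbf v\|_2\le1$. For $\lambda\ge0$,
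$$|\langle\mathbf g,\mathbf v\rangle|\le b\lambda+\Big(\sum_i(|g_i|-\lambda)_+^2\Big)^{1/2}.$$
We have $\mathbb E(|g_i|-\lambda)_+^2\le e^{-\lambda^2/2}$. Taking $\lambda^2=2\log(e+M/b^2)$ shows that the set of such $\mathbf v$ has width at most $Cb\sqrt{\log(e+M/b^2)}$.

Now pad $\mathbf u\in\mathbb K_{s_1,s_2}\cap\mathbb B^n$ with zeros to a length $n'<2n$ that is a power of two. Its total variation is then at most $3\sqrt{s_2}$. Expand it in the orthonormal Haar basis.

For each $L=2,4,\dots,n'$ there are $M=n'/L$ Haar vectors, supported on disjoint intervals of length $L$. The coefficient on an interval is bounded by $L^{-1/2}$ times the L1-norm there. It is also bounded by $\sqrt L/2$ times the variation there. With $\nu=L\sqrt{s_2/s_1}$, these $M$ coefficients therefore have L1-norm at most
$$b=2(s_1s_2)^{1/4}\min\{\nu,1/\nu\}^{1/2},\qquad\text{and}\qquad M/b^2\le(n/s_1)\max\{1,\nu^{-2}\}.$$
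The values of $\nu$ form a geometric progression of ratio 2. So the width bounds of all levels sum to at most $C(s_1s_2)^{1/4}\sqrt{\log(en/s_1)}$. The constant basis vector adds at most 1. $\square$

*Proof of Lemma 4:* Let $\mathbf Q$ project onto the orthogonal complement of $\mathbf x$. Then
$$\mathbf A^T\mathbf y=\Big(\sum_iy_i\langle\mathbf a_i,\mathbf x\rangle\Big)\mathbf x+\mathbf{QA}^T\mathbf y .$$
The summands are independent and have mean $\gamma$. Each has the absolute value of a standard Gaussian, so it is sub-Gaussian. Hence the sum is within $C\sqrt{mt}$ of $m\gamma$ with probability at least $1-e^{-t}/2$. Since $\mathbf{AQ}$ is independent of $\mathbf y$, the last term is distributed as $\sqrt m\,\mathbf{Qg}$. Apply (5) with $t+\log2$ in place of $t$. $\square$

*Proof of Lemma 5:* Write $\Gamma=\Gamma(r)$. The hypothesis implies $r\ge1/m$ and $\Gamma\ge C_1/m$. In Steps 1 and 2 we consider one row and drop its index. Put $X=\langle\mathbf a,\mathbf x\rangle$ and $\kappa=\langle\mathbf u,\mathbf x\rangle\ge1-r^2/8$.

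*Step 1: a function correlated with $\zeta$.* The variables $z$ and $\zeta$ are independent standard Gaussians, and $\operatorname{Cov}(\zeta,X)=r\kappa/2$. The number $\kappa_1:=\operatorname{Cov}(z,X)=\kappa\sqrt{1-r^2/4}$ satisfies $\kappa_1^2\ge1-r^2/2$.

Define $\beta>0$ by $1+\beta^2=\kappa_1^2/(1-r^2)$, so that $r^2/2\le\beta^2\le1/3$. Let $G=z+\beta\xi'$, where $\xi'$ is a new independent standard Gaussian. Then $Z:=\mathbb E(X\mid G)$ is a multiple of $G$ with variance $1-r^2$. So $Z$, $h:=(X-Z)/r$ and $y$ are distributed as in (6).

Let $f(G,y)=\mathbb E(h\mid G,y)$. The variable $\zeta-\kappa h/2$ is uncorrelated with $G$ and $X$. Therefore
$$\mathbb Ef^2=\Gamma,\qquad\mathbb E\,\zeta f=\kappa\Gamma/2\ge0.48\,\Gamma .$$

*Step 2: approximation in $\mathcal F_r$.* Clip the values of $f$ to $[-B,B]$, restrict its first argument to $[-B,B)$, and extend periodically. Call the result $f_1$. By Jensen's inequality, $\mathbb Ef^4\le3$ and $\mathbb E(|f|-B)_+^2\le e^{-B^2/2}$. Also $\mathbb P(|G|\ge B)\le e^{-3B^2/8}=m^{-6}$. By Cauchy–Schwarz,
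$$\mathbb E(f-f_1)^2\le e^{-B^2/2}+\mathbb E\big[(|f|+B)^2;\,|G|\ge B\big]\le CB^2m^{-3}\le Cm^{-2}.$$

Let $F_1(z,y)=\mathbb E_{\xi'}f_1(z+\beta\xi',y)$. Its $k$-th Fourier coefficient in $z$ has modulus at most
$$B\exp\big(-\beta^2\pi^2k^2/(2B^2)\big)\le B\exp\big(-r^2k^2/(8\ell)\big).$$
For $|k|\ge8\ell/r$ this is at most $Be^{-r|k|}$. So the Fourier partial sum $F\in\mathcal F_r$ of degree $\lceil8\ell/r\rceil$ satisfies $|F-F_1|\le2Bm^{-8}/r\le2Bm^{-7}$.

We have $\mathbb E\zeta F_1=\mathbb E\zeta f_1$ and $\mathbb EF_1^2\le\mathbb Ef_1^2$. Thus $\mathbb E\zeta F\ge0.48\,\Gamma-C/m$ and $(\mathbb EF^2)^{1/2}\le\sqrt\Gamma+C/m$. For large $C_1$ we conclude that
$$|F|\le2B,\qquad\mathbb E\,\zeta F\ge\Gamma/3,\qquad\mathbb EF^2\le2\Gamma .$$

*Step 3: concentration.* By Bernstein's inequality, $\sum_iF(z_i,y_i)^2\le4m\Gamma$ except with probability $e^{-cm\Gamma/B^2}$.

For $0<\lambda\le1/(2B^2)$, splitting at $|\zeta|=B$ gives
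$$\mathbb E\,\zeta^2F^2e^{\lambda|\zeta F|}\le eB^2\,\mathbb EF^2+4B^2\,\mathbb E\big[\zeta^2e^{|\zeta|};\,|\zeta|>B\big]\le CB^2(\Gamma+1/m)\le CB^2\Gamma .$$
Use $e^{-v}\le1-v+v^2e^{|v|}/2$ and take $\lambda=c/B^2$ with $c$ small. Then $\mathbb Ee^{-\lambda\zeta F}\le e^{-\lambda\Gamma/4}$. Hence $\sum_i\zeta_iF(z_i,y_i)\ge m\Gamma/8$ except with probability $e^{-\lambda m\Gamma/8}$.

For large $C_1$, both exceptional probabilities are at most $e^{-t}$. The vector $(F(z_i,y_i))_i$ lies in the range of $\boldsymbol\Pi$, so
$$\|\boldsymbol\Pi\boldsymbol\zeta\|_2\ge\frac{m\Gamma/8}{\sqrt{4m\Gamma}}=\frac{\sqrt{m\Gamma}}{16}.\qquad\square$$

*Proof of Lemma 9:* Let $V_0$ have the Laplace density $r^{-1}e^{-2|v|/r}$, and put $q^\pm(u)=\mathbb E\,p_r^\pm(u+V_0)$. These functions are positive and sum to 1. We treat each sign separately and drop the superscript.

The convolution of $\varphi_r$ with the Laplace density is at least $\mathbb Ee^{-2|h|}$ times that density, and hence at least $c\varphi_r$. Therefore
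$$p_r\le Cq,\qquad q(u+v)\le e^{2|v|/r}q(u),\tag{18}$$
where the second bound is inherited from the Laplace density. For $\rho=0$ we get $\mathbb E[p(U)^2/q(Z)]\le\mathbb E[p_r(Z)/q(Z)]\le C$. This proves $\chi(0)\le C$.

Define the weight
$$\mu(u)=\begin{cases}e^{-u^2/2},&|u|\le1/r,\\ e^{1/(2r^2)-|u|/r},&|u|>1/r.\end{cases}$$
It dominates the density of $Z$ and satisfies $\mu(u+v)\le e^{|v|/r}\mu(u)$. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu(u)\,du)$. For smooth $f$, Cauchy–Schwarz gives
$$\|f(\cdot+v)-f\|_\mu^2\le v^2e^{|v|/r}\|f'\|_\mu^2.\tag{19}$$
We bound in turn
$$d_j=r_j\big\|(\sqrt{p_{r_j}})'\big\|_\mu,\qquad H_j=\big\|\sqrt{p_{r_j}}-\sqrt q\big\|_\mu,\qquad Y_j=\big\|(p_{r_j}-q)/\sqrt q\big\|_\mu .$$
Until $R\ge4$ is fixed in Step 3, constants do not depend on it.

*Step 1: the terms $d_j$.* Let $0<\rho\le r$. On $|u|\le1/r$, the weight $\mu$ is at most $C$ times the $N(0,1-\rho^2)$ density. Everywhere, Cauchy–Schwarz gives
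$$\rho^2p_\rho'(u)^2=\big(\mathbb E\,h\,p(u+\rho h)\big)^2\le p_\rho(u).$$
The assumption on $r$ gives $\int_{|u|>1/r}\mu=2re^{-1/(2r^2)}\le C\gamma^2r^2$. By (6), it follows that $d_j\le C(\sqrt{\Gamma(r_j)}+\gamma r)$.

Lemma 1 gives $r_j\sqrt{\Gamma(r_j)}\le3\int_{r_j/2}^{r_j}\sqrt\Gamma$ and $\gamma r^2\le2\Psi(r)$. Hence
$$\sum_jr_jd_j\le C\Psi(r).\tag{20}$$

*Step 2: the terms $H_j$.* Let $P>0$ be smooth and let $V$ be a random shift. The triangle inequality in $L^2$ of the law of $V$, followed by (19), gives
$$\big\|\sqrt{\mathbb EP(\cdot+V)}-\sqrt P\big\|_\mu^2\le\mathbb E\big[V^2e^{|V|/r}\big]\,\big\|(\sqrt P)'\big\|_\mu^2 .$$
Taking $P=p_r$ and $V=V_0$ gives $H_0\le Cd_0$. Taking $P=p_{r_j}$ and $V\sim N(0,r_{j-1}^2-r_j^2)$ gives $H_j\le H_{j-1}+CRd_j$. Multiply by $r_j$, sum over $j$, and use (20):
$$\sum_jr_jH_j\le CR\,\Psi(r).\tag{21}$$

*Step 3: the terms $Y_j$.* By (18), $Y_0\le CH_0$. For $j\ge1$ put $\rho=r_j$ and $S=r_{j-1}=R\rho\le r$. Partition $\mathbb R$ into intervals $I$ of length $S$.

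Let $u,u'\in I$, $z\in\mathbb R$ and $a=|u-z|/S$. Then $|u'-z|\ge2\rho(a-1)_+$ and $2(a-1)_+^2\ge a^2/2-1$. Using also $\mathbb P(|h|\ge v)\le e^{-v^2/2}$, we obtain
$$\varphi_\rho(u'-z)\le eR\,\varphi_S(u-z),\qquad\int_I\varphi_\rho(u'-z)\,du'\le7S\,\varphi_S(u-z).$$
Integrate against $p(z)\,dz$ and put $\alpha_I=\inf_Ip_S$. This gives
$$\sup_Ip_\rho\le eR\,\alpha_I,\qquad\int_Ip_\rho\le7S\alpha_I .$$

If $\alpha_I\le2\sup_Iq$, then $p_\rho\le CRq$ on $I$ by (18). So on $I$,
$$(p_\rho-q)^2/q\le CR(\sqrt{p_\rho}-\sqrt q)^2 .$$
Otherwise $q\le\alpha_I/2\le p_S-q$ on $I$, and
$$\int_I(p_\rho-q)^2\le\int_I(p_\rho^2+q^2)\le CRS\alpha_I^2\le CR\int_I(p_S-q)^2 .$$

The weight $\mu/q$ varies on $I$ by a factor of at most $e^3$. Summing over $I$ therefore yields $Y_j\le C_3\sqrt R\,(H_j+Y_{j-1})$, with $C_3\ge1$ absolute. Now fix $R=4C_3^2$. Then $r_jY_j\le\frac12r_{j-1}Y_{j-1}+Cr_jH_j$, and (21) gives
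$$\sum_jr_jY_j\le C\Psi(r).\tag{22}$$

*Step 4: return to $\chi$.* Cauchy–Schwarz gives $q'(u)^2/q(u)\le\mathbb E[(p_r'^{\,2}/p_r)(u+V_0)]$. Since $\mathbb Ee^{|V_0|/r}=2$, it follows that $r\|(\sqrt q)'\|_\mu\le Cd_0$.

In (14), take $\rho=r_j$ and condition on $v=U-Z$, which is independent of $Z$. By (18) and (19),
$$\int\frac{(p_\rho(z+v)-q(z+v))^2}{q(z)}\,\mu(z)\,dz\le e^{3|v|/r}Y_j^2,$$
$$\int\frac{(q(z+v)-q(z))^2}{q(z)}\,\mu(z)\,dz\le4e^{2|v|/r}\big\|\sqrt q(\cdot+v)-\sqrt q\big\|_\mu^2\le C\frac{v^2}{r^2}e^{3|v|/r}d_0^2 .$$
Now average over $v$, using $|v|\le r|h|$. This sign contributes at most $C(Y_j^2+d_0^2)$ to $\chi(r_j)$. The lemma follows from (20) and (22). $\square$

### B. PROOFS OF THE THEOREMS

*Proof of Theorem 6:*

*Step 1: the true signal is feasible.* On the event (8), $\mathbf x$ satisfies (11). On the same event, every $\mathbf v\in\mathbb T$ satisfying (11) has $\gamma\langle\mathbf x,\mathbf v\rangle\ge\gamma-4\Delta$, that is, $\gamma\|\mathbf v-\mathbf x\|_2^2\le8\Delta$.

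For a fixed triple, $\mathbf e(\mathbf x)$ is independent of $\boldsymbol\Pi$. Its entries are i.i.d. centered Gaussians with standard deviation at most $\sigma_{\mathbf x}(\sigma_{\mathbf x}+r)$. Apply (5) with $t'=2^{j+1}+t+1/r$, and note that
$$\big(\sqrt{35\ell/r}+\sqrt{2t'}\big)^2\le81\Lambda_{j,r}.$$
Thus $\mathbf x$ fails (12) for some triple with probability at most
$$\sum_{j,r}2^{2^j}e^{-2^{j+1}-t-1/r}\le e^{-t}.$$
Outside these two exceptional events the feasible set is nonempty. Then $\hat{\mathbf x}$ satisfies (11) and (12), which proves the second inequality in (13).

*Step 2: choice of a scale.* Put $V=W+\sqrt{t\ell}$. Define $\varepsilon$ by $\Psi(\varepsilon)=KV/\sqrt m$, where the absolute constant $K$ is chosen below. By Lemma 1, it suffices to show that $\operatorname{dist}(\hat{\mathbf x},\mathbf x)\le8\varepsilon$. We may assume $\varepsilon\le1/2$.

In the following sums, $r$ ranges over the powers of two in $(0,\varepsilon]$. Let $\delta_j=\min_{\mathbf u\in\mathbb T_j}\|\mathbf x-\mathbf u\|_2$, and let $j(r)$ be the least $j$ with $\delta_j\le r/2$. If $j(r)=j\ge1$, then $r<2\delta_{j-1}$. Lemma 3 therefore gives
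$$\sum_rr\,2^{j(r)/2}\le2\varepsilon+4\sum_{j\ge1}2^{j/2}\delta_{j-1}\le CW .$$
Consequently,
$$\sum_rr\Big(\sqrt{\Lambda_{j(r),r}}+\frac{rV}{\varepsilon^2}\Big)\le CV .$$
On the other hand, Lemma 1 gives
$$KV=\sqrt m\,\Psi(\varepsilon)\le\sqrt m\sum_r\int_r^{2r}\sqrt\Gamma\le\frac32\sum_rr\sqrt{m\Gamma(r)} .$$
Let $K'=\max\{288,\sqrt{C_1}\}$. Comparing the last two displays shows that, for $K$ large enough, some $r\le\varepsilon$ satisfies
$$\sqrt{m\Gamma(r)}\ge K'\Big(\sqrt\Lambda+\frac{rV}{\varepsilon^2}\Big),\qquad\Lambda:=\Lambda_{j(r),r}.\tag{23}$$
Fix this $r$ and a point $\mathbf u\in\mathbb T_{j(r)}$ with $\|\mathbf u-\mathbf x\|_2\le r/2$. Both choices are deterministic. Since $\Gamma\le1$, (23) gives $\Lambda\le m$. So the triple $(j(r),\mathbf u,r)$ is listed in Algorithm 1.

*Step 3: this triple rejects all distant candidates.* By Lemma 5 and (23), with probability at least $1-2e^{-t}$,
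$$S:=\|\boldsymbol\Pi\boldsymbol\zeta\|_2\ge18\sqrt\Lambda+rV/\varepsilon^2.\tag{24}$$
Write $\mathbf x=\kappa\mathbf u+\sigma_{\mathbf x}\mathbf b$ with a unit vector $\mathbf b\perp\mathbf u$. Then $\alpha:=2\sigma_{\mathbf x}/(r\kappa)\le1/\kappa\le32/31$.

The vector $\mathbf{Ab}-\alpha\boldsymbol\zeta$ is uncorrelated with $\mathbf z$ and $\mathbf{Ax}$, so it is independent of $\boldsymbol\Pi$. Its entries have standard deviation at most 2. By (5) and (24), outside a further event of probability $e^{-t}$,
$$\|\boldsymbol\Pi\mathbf{Ab}\|_2\le2S+18\sqrt\Lambda\le3S .$$

Let $\boldsymbol\nu=\boldsymbol\Pi\boldsymbol\zeta/S$, and let $\mathbf Q$ project onto the orthogonal complement of $\{\mathbf u,\mathbf b\}$. The matrix $\mathbf{AQ}$ is independent of $\boldsymbol\nu$. By (5), outside one more event of probability $e^{-t}$,
$$\sup_{\mathbf v\in\mathbb T}|\langle\boldsymbol\nu,\mathbf{AQv}\rangle|\le W+\sqrt{2t}\le2V .$$
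For $\mathbf v\in\mathbb T$ we have $\mathbf v^\perp=\langle\mathbf v,\mathbf b\rangle\mathbf b+\mathbf{Qv}$ and $|\langle\mathbf v,\mathbf b\rangle|\le\sigma_{\mathbf v}$. Hence
$$\|\boldsymbol\Pi\mathbf e(\mathbf v)\|_2\ge\langle\boldsymbol\nu,\mathbf e(\mathbf v)\rangle\ge\sigma_{\mathbf v}^2S-\tfrac r2(3\sigma_{\mathbf v}S+2V).$$

Take $\mathbf v=\hat{\mathbf x}$ and write $\sigma=\sigma_{\hat{\mathbf x}}$. Combine the last bound with (12) and (24), and divide by $S$:
$$\sigma^2\le\tfrac12\sigma(\sigma+r)+\tfrac32r\sigma+\varepsilon^2 .$$
Since $r\le\varepsilon$, this forces $\sigma\le5\varepsilon$. Therefore $\operatorname{dist}(\hat{\mathbf x},\mathbf x)\le\sqrt2\,\sigma+r/2\le8\varepsilon$. The exceptional probabilities sum to at most $6e^{-t}$. The final assertion of the theorem is Lemma 2. $\square$

*Proof of Proposition 8:* Put $\|\mathbf v\|_*=\|\mathbf v\|_1/\sqrt{s_1}+\|\mathbf{Dv}\|_1/(2\sqrt{s_2})$ and $\mathbf d=\frac1m\mathbf A^T\mathbf y-\gamma\mathbf x$. Apply Lemma 4 to $\mathbb K_{s_1,s_2}\cap\mathbb B^n$. This set contains $\mathbf x$ and $\hat{\mathbf x}/(1+\|\hat{\mathbf x}\|_*)$. Since $\|\mathbf x\|_*\le2$, optimality in (3) gives
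$$\gamma(1-\langle\mathbf x,\hat{\mathbf x}\rangle)\le\langle\mathbf d,\hat{\mathbf x}\rangle-\langle\mathbf d,\mathbf x\rangle+\Delta(\|\mathbf x\|_*-\|\hat{\mathbf x}\|_*)\le4\Delta .$$
Thus $\|\hat{\mathbf x}-\mathbf x\|_2^2\le8\Delta/\gamma$. $\square$

*Proof of Theorem 10:* Set $r=\sqrt2R\varepsilon$, so that $r_1=\sqrt2\,\varepsilon$. For small $c_0$, Lemma 9 applies, and we take $q^\pm$ and $\chi$ from it. Let $L=\lceil\log m\rceil$ and define the nondecreasing sequence
$$\chi_{-1}=0,\qquad\chi_j=\chi(r_{j+2})\quad(0\le j<L),\qquad\chi_L=\chi(0).$$

*Step 1: the prior.* For an integer $M\ge16$ put
$$k_j=\Big\lceil\frac{4m(\chi_j-\chi_{j-1})}{\log M}\Big\rceil+4,\qquad0\le j\le L .$$
Since $\chi(0)\le C$, we have $\sum_jk_j\le C_4m$ for an absolute constant $C_4$, whatever $M$ is. Choose $M=\lfloor N/(8C_4m)\rfloor$. For small $c_0$, we have $M\ge16$ and $\log M\ge\frac12\log(N/m)$.

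The coordinates $2,\dots,n$ contain at least $N/8$ disjoint intervals of length $b=\lceil\sqrt{s_1/s_2}\,\rceil$, which we call blocks. Assign to each level $j$ a total of $k_j$ groups of $M$ blocks, with all groups disjoint. In each group choose one block, uniformly and independently, as in a sparse superposition code [21].

Let $\mathbf v_j$ be the indicator of the blocks chosen at level $j$, normalized to unit length. With $\mathbf e_1$ the first coordinate vector, set
$$\mathbf x=\sqrt{1-r^2}\,\mathbf e_1+\sum_{j=0}^L\beta_j\mathbf v_j,\qquad\beta_j=\sqrt{r_j^2-r_{j+1}^2}\quad(j<L),\qquad\beta_L=r_L .$$
This is a unit vector. Call its law $\pi$.

*Step 2: the prior is supported on $\mathbb K_{s_1,s_2}$.* Let $\Sigma=\sum_jr_j\sqrt{k_j}$. We have $\sqrt{k_j}\le\sqrt5+2\sqrt{m\chi_j/\log M}$ and $r_L\sqrt m\le r$. Lemmas 9 and 1 give
$$\Sigma\le Cr+C\sqrt{\frac m{\log M}}\sum_{j<L}r_j\sqrt{\chi(r_{j+2})}\le C\varepsilon+C\Psi(\varepsilon)\sqrt{\frac m{\log(N/m)}} .$$
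By (15), $\Sigma\le\frac13(s_1s_2)^{1/4}$ for small $c_0$. Since $s_1\ge4$ and $\sqrt{s_1/s_2}\le b\le2\sqrt{s_1/s_2}$,
$$\|\mathbf x\|_1\le1+\sqrt b\,\Sigma\le\sqrt{s_1},\qquad\|\mathbf{Dx}\|_1\le1+2\Sigma/\sqrt b\le2\sqrt{s_2}.$$

*Step 3: a second moment over close pairs.* Second moments of likelihood ratios, organized by the overlap of two draws from the prior, are a standard tool for planted models [22], [23]. We restrict such a moment to close pairs.

Let $\mathbb Q$ be the law under which the rows are standard Gaussian and, independently over $i$, $y_i=\pm1$ with probability $q^\pm(\sqrt{1-r^2}\,a_{i1})$. Let $\mathcal L_{\mathbf x}$ be the likelihood ratio of model (1) with respect to $\mathbb Q$. Include any randomness of the estimator in both laws. The average success probability is
$$P=\mathbb E_{\mathbb Q}\int\mathcal L_{\mathbf x}\,\mathbf 1\{\operatorname{dist}(\hat{\mathbf x},\mathbf x)\le\varepsilon\}\,d\pi(\mathbf x).$$

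For $\mathbf x,\mathbf x'$ in the support of $\pi$, write $\langle\mathbf x,\mathbf x'\rangle=1-\rho^2$ with $0\le\rho\le r$. Then $\operatorname{dist}(\mathbf x,\mathbf x')=\sqrt2\rho$. If both points are within $\varepsilon$ of $\hat{\mathbf x}$, then $\rho\le r_1$.

Given $Z=\sqrt{1-r^2}\,a_{i1}$, the pair $(\langle\mathbf a_i,\mathbf x\rangle,\langle\mathbf a_i,\mathbf x'\rangle)$ is distributed as $(U+\rho h',U+\rho h'')$. Here $U$ is as in (14), and $h',h''$ are further independent standard Gaussians. Hence $\mathbb E_{\mathbb Q}\mathcal L_{\mathbf x}\mathcal L_{\mathbf x'}=(1+\chi(\rho))^m$. By Cauchy–Schwarz,
$$P^2\le\mathbb E_{\mathbf x,\mathbf x'}\big[e^{m\chi(\rho)}\mathbf 1\{\rho\le r_1\}\big],\tag{25}$$
where $\mathbf x$ and $\mathbf x'$ are independent draws from $\pi$.

*Step 4: summation over scales.* We have $\rho^2=\sum_l\beta_l^2(1-\langle\mathbf v_l,\mathbf v_l'\rangle)$ and $\beta_l^2\ge2r_{l+1}^2$. So for $0\le j\le L$, the event $\rho\le r_{j+1}$ forces $\langle\mathbf v_l,\mathbf v_l'\rangle\ge1/2$ for every $l\le j$.

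The inner product $\langle\mathbf v_l,\mathbf v_l'\rangle$ is the fraction of level-$l$ groups in which the two choices agree. It is at least $1/2$ with probability at most $2^{k_l}M^{-k_l/2}\le M^{-k_l/4}$. The levels are independent, so the definition of $k_l$ gives
$$\mathbb P(\rho\le r_{j+1})\le M^{-(k_0+\dots+k_j)/4}\le e^{-m\chi_j}M^{-(j+1)} .$$

Split (25) into the ranges $r_{j+2}<\rho\le r_{j+1}$ for $0\le j<L$, and $\rho\le r_{L+1}$ for $j=L$. On the $j$-th range, $\chi(\rho)\le\chi_j$. Therefore
$$P^2\le\sum_{j=0}^LM^{-(j+1)}\le\frac1{15}.$$
Thus $P<1/3$, and some $\mathbf x$ in the support of $\pi$ has success probability below $1/3$. $\square$

*Proof of Corollary 11:* Apply Theorem 6 with $W=W_0$ and $t=3$, so that $6e^{-t}<1/3$. Since $m\le n$, the first bound in (13) is at most $C\tau$. For large $C_2$ we have $4\Delta<\gamma$, so Remark 7 gives the upper bound in (16).

For the lower bound, $N\ge\sqrt n$ implies $\log(N/m)\ge\frac\eta2\log n$. Define $\varepsilon$ by $\Psi(\varepsilon)=c_0\sqrt{\eta/2}\,\tau$. Then the second condition in (15) holds. By Lemma 1,
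$$\tfrac\gamma2\min\{\varepsilon,1\}^2\le\tau\le\frac{\gamma}{\sqrt{C_2}\,\log(e/\gamma)} ,$$
so the first condition also holds for large $C_2$. Theorem 10 gives $\varepsilon^*(\theta)\ge\varepsilon$. $\square$

## REFERENCES

[1] P. T. Boufounos and R. G. Baraniuk, "1-bit compressive sensing," in *Proc. Conf. Inf. Sci. Syst.*, 2008.

[2] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach," *IEEE Trans. Inf. Theory*, vol. 59, no. 1, 2013.

[3] L. Zhang, J. Yi, and R. Jin, "Efficient algorithms for robust one-bit compressive sensing," in *Proc. ICML*, 2014.

[4] J. Hou and X. Liu, "1-bit compressed sensing via an L1-TV regularization method," *IEEE Access*, vol. 10, 2022.

[5] Y. Plan, R. Vershynin, and E. Yudovina, "High-dimensional estimation with geometric constraints," *Inf. Inference*, vol. 6, no. 1, 2017.

[6] G. Chinot, F. Kuchelmeister, M. Löffler, and S. van de Geer, "AdaBoost and robust one-bit compressed sensing," *Math. Stat. Learn.*, vol. 5, 2022.

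[7] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951.

[8] J. Chen, A. Mazumdar, and M. Yuan, "Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals," arXiv:2607.06750.

[9] N. Matsumoto and A. Mazumdar, "Learning sparse generalized linear models with binary outcomes via iterative hard thresholding," arXiv:2502.18393.

[10] P. Abdalla, R. Balan, and J. Chen, "Uniform recovery of structured signals from nonlinear observations: Improved error rates," arXiv:2604.20075.

[11] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci. USA*, vol. 116, no. 12, 2019.

[12] S. Gupta, J. C. H. Lee, E. Price, and P. Valiant, "Finite-sample maximum likelihood estimation of location," in *Proc. NeurIPS*, 2022.

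[13] N. Zarifis, P. Wang, I. Diakonikolas, and J. Diakonikolas, "Robustly learning monotone generalized linear models via data augmentation," in *Proc. COLT*, 2025.

[14] P. Wang, N. Zarifis, I. Diakonikolas, and J. Diakonikolas, "Robustly learning monotone single-index models," arXiv:2508.04670.

[15] J.-F. Cai and W. Xu, "Guarantees of total variation minimization for signal recovery," *Inf. Inference*, vol. 4, no. 4, 2015.

[16] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[17] T. W. Anderson and H. Rubin, "Estimation of the parameters of a single equation in a complete system of stochastic equations," *Ann. Math. Statist.*, vol. 20, no. 1, 1949.

[18] P. Vincent, "A connection between score matching and denoising autoencoders," *Neural Comput.*, vol. 23, no. 7, 2011.

[19] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012.

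[20] M. J. Song, I. Zadik, and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," in *Proc. NeurIPS*, 2021.

[21] A. Joseph and A. R. Barron, "Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, 2012.

[22] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu, "Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization," *IEEE Trans. Inf. Theory*, vol. 64, no. 7, 2018.

[23] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," in *Proc. NeurIPS*, 2022.
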